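# The Noise Needed to Freeze Lloyd's k-Means Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lloyd's k-means algorithm can freeze on high-dimensional data. Silva-Sánchez and Lederman showed that almost every partition of $n$ samples from an isotropic Gaussian Mixture Model (GMM) is a fixed point when the dimension is large and the noise-to-signal ratio exceeds about $n/2$. We determine how far the noise can be lowered when the data are arbitrary. If some two groups of $N$ samples have signal fraction $r$, then the fraction of two-cluster partitions that are fixed points is at most $(1+O(r^{1/20}))\operatorname{erf}(1/(r\sqrt N))$, whatever the dimension and the remaining samples. The isotropic GMM attains this bound as $r\to0$, so it is asymptotically the worst of all data sets. We deduce the order of the threshold for $K$ clusters, and show that two-cluster freezing costs asymptotically at most a factor of two in the loss. For masked data, in contrast, freezing occurs with no noise at all.

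## 1 Introduction

The standard heuristic for k-means clustering is Lloyd's algorithm [1], which alternates between averaging each cluster and assigning each sample to the nearest average. A sample contributes to the average of its own cluster, and in high dimensions this contribution can hold it in place.

Telgarsky and Vattani [2] compared the fixed points of Lloyd's algorithm with those of Hartigan's algorithm, which corrects for this contribution. Slonim, Aharoni and Crammer [3] described noisy problems in which random partitions are fixed points. Silva-Sánchez and Lederman [4] gave a quantitative theorem for a two-class GMM with center variance $\tau^2$ and noise variance $\sigma^2$. If $\sigma^2/\tau^2$ exceeds about $n/2$ and the dimension is at least of order $n^3$, then with high probability all nearly balanced partitions are fixed points. Lederman et al. [5] work under the same conditions for Lloyd's algorithm and prove that Hartigan's algorithm escapes. We use the word *freezing* for the situation in which almost all partitions are fixed points.

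These are sufficient conditions in particular models. They leave open whether anisotropy, heavy tails, dependent samples or well-placed outliers could freeze the algorithm on much cleaner data. This paper proves a lower bound on the noise that holds for every data set, with matching examples.

Informally, no data set freezes more easily than the isotropic GMM.

- Freezing *every* balanced partition requires essentially the noise level assumed in [4] (Theorem 2.4).
- Freezing *almost every* partition requires a noise-to-signal ratio much larger than $\sqrt n$. Our main result bounds the number of fixed points at every noise level (Theorem 2.7). The GMM attains the bound, including its constant, whenever that ratio diverges (Theorem 2.10).
- For $K$ clusters, the threshold is of order $\sqrt{n\log K}/K$ (Theorem 2.11).
- On a frozen two-cluster problem, every partition has loss within a factor $2+o(1)$ of the optimum, and the factor $2$ is sharp (Theorem 2.12).
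- In the masked-GMM proposed in [4], the noise assumption can be removed entirely (Proposition 2.13).

The closest results we know for arbitrary inputs do not reach this regime. Counts of Voronoi partitions [6] are uninformative once the dimension exceeds $n$. Spink [7] proved that a quadratic function on the $n$-cube has at most $\binom{n}{\lfloor n/2\rfloor}$ strict local maxima. That theorem concerns stability conditions with no self-contribution, and the self-contribution is what allows Lloyd's algorithm to have nearly $2^n$ fixed points. Our proof uses Erdős's Littlewood–Offord inequality [8] and the standard bound on the total influence of a monotone function [9].

Section 2 states the results, Section 3 evaluates them in two examples, and Section 4 discusses their scope. The models are specified in Appendix A, standard facts are listed in Appendix B, and the longer proofs appear in Appendix C.

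## 2 Analytical Apparatus

### 2.1 The Signal Fraction and Pairs of Samples

Let $X=(x_1,\dots,x_n)$ be any points in $\mathbb R^d$, not all equal. A *partition* is a labeling $[n]\to[K]$. When all clusters are nonempty, a sample *moves* if it is strictly closer to another cluster's mean than to its own. A *fixed point* is a partition with nonempty clusters at which no sample moves. It is *strict* if every sample is strictly closest to its own mean.

Let $F_K(X)$ be the fraction of the $K^n$ partitions that are fixed points, and write $F=F_2$. Our upper bounds count all fixed points and our examples produce strict ones, so tie-breaking plays no role. For $K=2$ we write partitions as $s\in\{\pm1\}^n$, with cluster sizes $n_\pm$ and means $\mu_\pm$.

**Definition 2.1 (Signal fraction).** For disjoint nonempty $A,B\subset[n]$ with means $\bar x_A,\bar x_B$, let
$$
r(A,B)=\frac{\|\bar x_A-\bar x_B\|^2}{D(A,B)},\qquad D(A,B)=\frac1{|A||B|}\sum_{i\in A,\,j\in B}\|x_i-x_j\|^2,
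$$
with $r(A,B)=0$ if $D(A,B)=0$.

We have $D(A,B)=\|\bar x_A-\bar x_B\|^2+V_A+V_B$, where $V_A=|A|^{-1}\sum_{i\in A}\|x_i-\bar x_A\|^2$. Thus $0\le r\le1$, and $1/r-1$ is an empirical noise-to-signal ratio. The two groups need not cover the data.

We work with differences of paired samples. This removes the position of the decision boundary from the problem.

**Lemma 2.2.** Suppose $|A|,|B|\ge N$ and $r(A,B)\ge r>0$. There are $N$ disjoint pairs $(i_p,j_p)\in A\times B$ whose differences $u_p=x_{i_p}-x_{j_p}$ satisfy
$$
\Big\|\sum_p u_p\Big\|^2\ge rN\sum_p\|u_p\|^2>0. \tag{1}
$$

*Proof.* Choose the pairs uniformly at random. Then $\mathbb E\sum_p\|u_p\|^2=ND(A,B)>0$, while Jensen's inequality gives $\mathbb E\|\sum_pu_p\|^2\ge rN^2D(A,B)$. So $\|\sum_pu_p\|^2-rN\sum_p\|u_p\|^2$ has nonnegative mean. Outcomes with all $u_p=0$ contribute zero, so some other outcome satisfies (1). ∎

Write $G_{pq}=\langle u_p,u_q\rangle$, $g_p=G_{pp}$, and $u_I=\sum_{p\in I}u_p$.

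**Lemma 2.3.** Let $s$ be a partition that separates the two members of each pair in a set $I$, and put $\varepsilon_p=s_{i_p}$. If neither member of a pair $p\in I$ moves, then
$$
\varepsilon_pf_p\ge-g_p,\qquad f_p=\langle u_p,v_0\rangle+\sum_{q\in I\setminus\{p\}}G_{pq}\varepsilon_q, \tag{2}
$$
where $v_0$ does not depend on $(\varepsilon_q)_{q\in I}$.

*Proof.* Let $\bar x$ be the overall mean and $v=\sum_is_i(x_i-\bar x)$. Then $\mu_\pm=\bar x\pm v/(2n_\pm)$, so a sample that does not move satisfies
$$
s_i\big\langle x_i-\tfrac12(\mu_++\mu_-),\,v\big\rangle\ge0. \tag{3}
$$
Adding (3) over the two members of the pair gives $\varepsilon_p\langle u_p,v\rangle\ge0$. Finally, $v=v_0+\sum_{q\in I}\varepsilon_qu_q$, where $v_0$ collects the terms of all other samples. ∎

### 2.2 Freezing Every Balanced Partition

**Theorem 2.4.** Let $n$ be even, and suppose that every partition with $n_+=n_-$ is a fixed point. Then $r(A,B)\le2/N$ whenever $|A|,|B|\ge N$.

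*Proof.* Assume $r(A,B)>0$ and take the pairs of Lemma 2.2. Split every pair, and divide the other samples equally between the clusters. Then (2) holds for all $\varepsilon\in\{\pm1\}^N$. For a given $p$, choose the signs so that every term of $\varepsilon_pf_p$ is nonpositive. This gives $\sum_{q\ne p}|G_{pq}|\le g_p$. Hence $\|\sum_pu_p\|^2\le2\sum_pg_p$, and (1) completes the proof. ∎

**Remark 2.5 (Comparison with [4]).** Consider the GMM with $N$ samples per class, and put $\nu=\sigma^2/\tau^2$. As $d\to\infty$, the signal fraction of the two classes tends to $(1+\nu/N)/(1+\nu)$. The necessary condition $r\le2/N$ then reads $\nu\ge N-2$. The sufficient condition of [4] for equal cluster sizes is $\nu>N-2+1/N$.

### 2.3 A Bound on the Number of Fixed Points

Theorem 2.4 uses exceptional sign patterns, so it says nothing about typical partitions. For those, observe that (2) can hold in two ways. Either $|f_p|\le g_p$, and both orientations of the pair satisfy it, or $\varepsilon_p$ happens to agree with the sign of $f_p$. The next lemma shows that such agreement rarely occurs for many pairs at once, however the $f_p$ are correlated.

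**Lemma 2.6.** Let $\varepsilon$ be uniform on $\{\pm1\}^I$, let $J\subseteq I$ be nonempty, and let $0<\eta<1/2$. For $p\in J$, let $g_p\ge0$ and let $f_p$ be an affine function of $(\varepsilon_q)_{q\ne p}$ with $\Pr(|f_p|\le g_p)\le\gamma$. Let $P$ be the probability that $\varepsilon_pf_p\ge-g_p$ fails for at most $\eta|J|/2$ indices $p\in J$. Then
$$
(1-2\eta)P\le\gamma+\frac1{2\eta\sqrt{|J|}}.
$$

The proof is in Appendix C.1. The lemma leads to our main result, proved in Appendix C.2.

**Theorem 2.7.** There are absolute constants $C,c>0$ with the following property. Let $X$ be any data set in any dimension, and suppose that $|A|,|B|\ge N$ and $r(A,B)\ge r>0$. Then
$$
F(X)\le\big(1+Cr^{1/20}\big)\operatorname{erf}\!\Big(\frac1{r\sqrt N}\Big). \tag{4}
$$
The same bound holds for the fraction of partitions with nonempty clusters at which at most $cr^{5/4}N$ samples move.

**Remark 2.8 (Intuition).** By (1), the off-diagonal entries of $G$ are on average about $r$ times the diagonal entries, or larger. A random partition splits about $N/2$ pairs, so $f_p$ should fluctuate by at least $g_pr\sqrt{N/2}$. The fluctuation is smallest when the off-diagonal entries are equal, as they nearly are in the isotropic GMM.

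**Corollary 2.9.** If $F(X)\to1$ along a sequence of data sets, then any two groups of at least $N$ samples, with $N\to\infty$, have $r(A,B)=o(N^{-1/2})$.

*Proof.* Otherwise (4) applies along a subsequence with $r=b/\sqrt N$ for a fixed $b>0$. It gives $F\le\operatorname{erf}(1/b)+o(1)$, a contradiction. ∎

### 2.4 The Isotropic GMM is Extremal

**Theorem 2.10.** Let $X$ follow the GMM with two classes $A,B$ of size $N=n/2$. Suppose that $n\to\infty$, $\nu\to\infty$ and $d/(n\log n)\to\infty$. Then
$$
F(X)=(1+o_P(1))\operatorname{erf}\!\Big(\frac{\nu}{\sqrt N}\Big)=(1+o_P(1))\operatorname{erf}\!\Big(\frac1{r(A,B)\sqrt N}\Big).
$$

The proof is in Appendix C.3. The errors are multiplicative, so (4) is attained even when $F$ tends to zero. In particular, the conclusion of [4] that almost every partition is a fixed point already holds for $\nu\gg\sqrt n$. By Corollary 2.9, no change of model can lower this scale.

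### 2.5 More Than Two Clusters

The *loss* of a partition is its within-cluster sum of squares. Let $T=\sum_i\|x_i-\bar x\|^2$. A partition *explains* the fraction $1-\text{loss}/T$ of the variance.

**Theorem 2.11.** Let $n\to\infty$ and $2\le K\le n^{1/3}$, where $K$ divides $n$.

(a) Suppose that some partition of $X$ into $K$ equal classes explains a fraction $R$ of the variance, with $R\sqrt{n\log K}/K\to\infty$. Then $F_K(X)\to0$.

(b) Suppose that $X$ follows the GMM with $K$ equal classes, with $\nu K/\sqrt{n\log K}\to\infty$ and $dK/(n\log n)\to\infty$. Then $F_K(X)\to1$ in probability, and the true classes explain a fraction at least $(1-o_P(1))/(2\nu)$ of the variance.

Thus the scale $K/\sqrt{n\log K}$ in (a) is optimal. The proof is in Appendix C.4.

### 2.6 Freezing Costs at Most a Factor of Two

An individual fixed point can be arbitrarily worse than the optimum [10]. This cannot happen when almost all partitions are fixed points. Let $\mathrm{OPT}$ be the smallest two-cluster loss.

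**Theorem 2.12.** If $n\to\infty$ and $F(X)\to1$, then every partition has loss at most $(2+o(1))\mathrm{OPT}$. There are data sets on which almost every partition is a strict fixed point with loss at least $(2-o(1))\mathrm{OPT}$.

The proof is in Appendix C.5.

### 2.7 Masked Data Freeze Without Noise

The preceding bounds depend on the samples being fully observed.

**Proposition 2.13.** Consider the masked-GMM with two equal classes and $\sigma=0$, with each entry observed independently with probability $\alpha$. Suppose that $\alpha n\to\infty$, $\alpha\sqrt n\to0$ and $d/(n^2\log n)\to\infty$. With probability tending to one, a fraction $1-o(1)$ of partitions are strict fixed points of the masked algorithm. On the same event, the true partition is the only one with zero loss, up to exchanging labels.

The proof is in Appendix C.6.

## 3 Numerical Illustration

The numbers here are evaluations of the formulas above, not simulations.

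The experiments of [4] use $n=40$ and $\tau=1$, where the sufficient condition for freezing all balanced partitions is $\sigma^2>18.05$. By Remark 2.5, $\sigma^2\ge18$ is necessary as $d\to\infty$.

For $n=20{,}000$, that sufficient condition is $\nu\gtrsim10^4$. The limiting formula of Theorem 2.10 approaches one much earlier:

| $\nu$ | 10 | 50 | 100 | 200 |
|---|---|---|---|---|
| $\operatorname{erf}(\nu/\sqrt N)$ | 0.112 | 0.520 | 0.843 | 0.995 |

## 4 Discussion and Conclusions

The isotropic GMM was adopted in [4] for its simplicity. It turns out to have asymptotically the most fixed points of any data set with the same class sizes and the same small signal fraction. Since (4) ignores the samples outside $A\cup B$, a single pair of sufficiently clean groups rules out freezing for the whole data set. Missing entries remove this protection, which supports the concern in [4] about masked models and cryo-electron microscopy.

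The exponent $1/20$ has not been optimized. We have not found the best constant in (4) for fixed $r$, or the constant in the threshold for $K>2$. Theorem 2.7 shows that the algorithm leaves its initial partition, but does not assert that it goes on to find the groups.

## Appendix A. Model and Problem Formulation

**The GMM.** Following [4], the true centers are independent $N(0,\tau^2I_d)$ vectors, with $\tau>0$. Each sample is its class center plus independent $N(0,\sigma^2I_d)$ noise. We take the classes to be fixed and of equal size, and write $\nu=\sigma^2/\tau^2$.

**The masked-GMM.** Each entry of each sample is observed with probability $\alpha$, independently of everything else. In the masked algorithm, a coordinate of a cluster mean is the average of that cluster's observed entries in the coordinate, or zero if there are none. The squared distance from a sample to a mean is summed over the sample's observed coordinates. The loss is defined using these distances.

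## Appendix B. Preliminaries

The letters $C,c$ denote positive absolute constants that may change between lines. In Facts 1 and 2, $S=\sum_qa_q\varepsilon_q$ with independent uniform signs.

**Fact 1 (Littlewood–Offord [8]).** If at least $\ell\ge1$ coefficients satisfy $|a_q|>b>0$, then $S$ lies in any given closed interval of length $2b$ with probability at most $\ell^{-1/2}$.

**Fact 2 (Berry–Esseen [11]).** Let $\varsigma^2=\sum_qa_q^2>0$. The probabilities that $S$ and $N(0,\varsigma^2)$ assign to an interval differ by at most $2\max_q|a_q|/\varsigma$. The Gaussian probability of an interval of length $2y$ is at most $\operatorname{erf}(y/(\sqrt2\varsigma))$, with equality for $[-y,y]$.

**Fact 3 (Bernstein [12]).** If $W_1,\dots,W_d$ are i.i.d. with mean at least $a>0$ and subexponential norm at most $b$, then
$$
\Pr\Big(\sum_tW_t\le0\Big)\le2\exp\big(-cd\min\{a^2/b^2,\,a/b\}\big).
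$$
A product of two centered Gaussian variables has subexponential norm at most $C$ times the product of their standard deviations.

**Fact 4 (The error function).** For $x\ge0$ and $a\ge1$,
$$
\operatorname{erf}(ax)\le a\operatorname{erf}(x),\qquad \tfrac12\min\{1,x\}\le\operatorname{erf}(x)\le2x,\qquad e^{-(x+1)^2}\le1-\operatorname{erf}(x)\le e^{-x^2}.
$$

**Fact 5 (Markov's inequality over partitions).** Suppose that each partition in a deterministic family is a strict fixed point with probability $1-o(1)$, uniformly over the family. Then a fraction $1-o_P(1)$ of the family are strict fixed points.

## Appendix C. Proofs

### C.1 Proof of Lemma 2.6

Let $\mathcal E$ be the event whose probability is $P$. Define
$$
\phi_p=\mathbf 1\{f_p>g_p\}-\mathbf 1\{f_p<-g_p\},\qquad Y=\sum_{p\in J}\varepsilon_p\phi_p.
$$
If $\varepsilon_pf_p\ge-g_p$, then $\varepsilon_p\phi_p=|\phi_p|$. Otherwise $\varepsilon_p\phi_p=|\phi_p|-2$. Hence, on $\mathcal E$,
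$$
|J|=\sum_{p\in J}\big(|\phi_p|+\mathbf 1\{|f_p|\le g_p\}\big)\le Y+\eta|J|+\sum_{p\in J}\mathbf 1\{|f_p|\le g_p\}.
$$
Integrating over $\mathcal E$ and using Cauchy–Schwarz gives
$$
(1-\eta)P\le\gamma+|J|^{-1}\sqrt{P\,\mathbb EY^2}. \tag{5}
$$

Write $\partial_q\phi=\frac12(\phi|_{\varepsilon_q=1}-\phi|_{\varepsilon_q=-1})$. The function $\phi_p$ does not depend on $\varepsilon_p$. For $p\ne q$, averaging first over $\varepsilon_p$ and $\varepsilon_q$ therefore gives
$$
\mathbb E[\varepsilon_p\varepsilon_q\phi_p\phi_q]=\mathbb E[(\partial_q\phi_p)(\partial_p\phi_q)]\le\mathbb E|\partial_q\phi_p|.
$$
Since $\phi_p$ is a nondecreasing function of an affine function, there are deterministic signs $b_{pq}$ with $|\partial_q\phi_p|=b_{pq}\partial_q\phi_p$. As in the usual influence bound [9],
$$
\sum_{q\in J\setminus\{p\}}\mathbb E|\partial_q\phi_p|=\mathbb E\Big[\phi_p\sum_{q\in J\setminus\{p\}}b_{pq}\varepsilon_q\Big]\le\sqrt{|J|}.
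$$
Thus $\mathbb EY^2\le|J|+|J|^{3/2}\le2|J|^{3/2}$. The last term of (5) is then at most
$$
\sqrt{2P}\,|J|^{-1/4}\le\eta P+\frac1{2\eta\sqrt{|J|}}.\qquad∎
$$

### C.2 Proof of Theorem 2.7

**Reductions.** It suffices to prove the bound for $r\le r_0$, a small absolute constant, for partitions at which at most $r^{5/4}N/4$ samples move. Indeed, if $r_0<r\le1$, we apply that statement with $r_0$. Fact 4 gives $\operatorname{erf}(1/(r_0\sqrt N))\le r_0^{-1}\operatorname{erf}(1/(r\sqrt N))$, so the theorem follows with a larger $C$ and with $c=r_0^{5/4}/4$.

Set
$$
\eta=r^{1/20},\qquad\kappa=r\sqrt N,\qquad\Psi=\operatorname{erf}(1/\kappa).
$$
If $\kappa<\eta$, then $\Psi\ge1-\eta$ and the bound is trivial. So assume $\kappa\ge\eta$. Fact 4 then gives $\Psi\ge\eta/(2\kappa)$, that is,
$$
\eta^2/\kappa\le2\eta\Psi. \tag{6}
$$
Take the pairs of Lemma 2.2, and rescale the data so that $\sum_pg_p=N$. Then $\|u_{[N]}\|\ge\sqrt r\,N$.

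**Step 1: Discarding long differences.** Let $L=\{p:g_p\le1/(\eta^2r)\}$. Its complement has at most $\eta^2rN$ elements. By Cauchy–Schwarz, $\|u_{[N]\setminus L}\|\le\eta\sqrt r\,N$, and so
$$
\|u_L\|\ge(1-\eta)\sqrt r\,N.
$$

**Step 2: Conditioning on the split pairs.** Draw a uniform partition, and let $I$ be the set of pairs in $L$ that it splits. Each $p\in L$ belongs to $I$ independently with probability $1/2$. Put $m=(1+\eta)N/2$. We have $\sum_{p\in L}g_p^2\le N/(\eta^2r)$ and $\mathbb E\|u_I-u_L/2\|^2\le N/4$. Chebyshev's inequality gives
$$
\Pr(|I|>m)\le\frac1{\eta^2N},\qquad\Pr\Big(\sum_{p\in I}g_p>m\Big)\le\frac1{\eta^4rN},
$$
$$
\Pr\Big(\|u_I-u_L/2\|>\tfrac12\eta\sqrt r\,N\Big)\le\frac1{\eta^2rN}.
$$
These probabilities total at most $3r/(\eta^4\kappa^2)\le3\eta^{15}/\kappa$. Outside the three events,
$$
|I|\le m,\qquad\sum_{p\in I}g_p\le m,\qquad\|u_I\|\ge\tfrac12(1-2\eta)\sqrt r\,N\ge(1-3\eta)\sqrt r\,m. \tag{7}
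$$
Condition on a set $I$ satisfying (7), and on the labels of all samples outside its pairs. The orientations $(\varepsilon_p)_{p\in I}$ are then independent uniform signs, and $v_0$ in (2) is fixed.

**Step 3: Pairs with large fluctuations.** For $p\in I$, call $q\in I\setminus\{p\}$ *large* if $|G_{pq}|>\eta^2g_p$, and *small* otherwise. Put $\ell=\kappa^2/\eta^8\ge1$. Let $J$ consist of the $p\in I$ with $g_p>0$ for which at least one of the following holds:

(i) at least $\ell$ indices are large;

(ii) $\sum_{q\text{ small}}|G_{pq}|\ge(1-12\eta)\,rm\,g_p$.

We claim that
$$
\Pr(|f_p|\le g_p)\le(1+C\eta)\Psi\qquad\text{for all }p\in J. \tag{8}
$$
In case (i), cover $[-g_p,g_p]$ by at most $2\eta^{-2}$ intervals of length $2\eta^2g_p$. Fact 1 bounds the probability by $2\eta^{-2}\ell^{-1/2}=2\eta^2/\kappa$, and (6) applies.

In case (ii), Cauchy–Schwarz and $|I|\le m$ give
$$
\varsigma:=\Big(\sum_{q\text{ small}}G_{pq}^2\Big)^{1/2}\ge(1-12\eta)\,r\sqrt m\,g_p\ge(1-12\eta)\frac{\kappa g_p}{\sqrt2}.
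$$
Condition on the signs of the large indices and apply Fact 2 to the small ones:
$$
\Pr(|f_p|\le g_p)\le\operatorname{erf}\Big(\frac1{(1-12\eta)\kappa}\Big)+\frac{C\eta^2}{\kappa}.
$$
Fact 4 and (6) now give (8).

**Step 4: There are many such pairs.** Let $p\in I\setminus J$. The diagonal entry and the large entries of row $p$ number at most $2\ell$. Since $I\subseteq L$, each has absolute value at most $\sqrt{g_p}/(\eta\sqrt r)$. Therefore
$$
\sum_{q\in I}|G_{pq}|\le(1-12\eta)\,rm\,g_p+\frac{2\ell\sqrt{g_p}}{\eta\sqrt r}.
$$
This also holds when $g_p=0$, because the row then vanishes. By (7), $\sum_{p\in I}\sqrt{g_p}\le m$. Moreover $\ell\le2r^2m/\eta^8$ and $\sqrt r=\eta^{10}$. Summing over $p\in I\setminus J$ gives
$$
\|u_{I\setminus J}\|^2\le(1-12\eta)rm^2+\frac{4\sqrt r}{\eta^9}\,rm^2=(1-8\eta)rm^2.
$$
Thus $\|u_{I\setminus J}\|\le(1-4\eta)\sqrt r\,m$, and (7) yields $\|u_J\|\ge\eta\sqrt r\,m$. On the other hand, $\|u_J\|^2\le|J|\,m$. Hence
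$$
|J|\ge\eta^2rm\ge\eta^2rN/2. \tag{9}
$$

**Step 5: Conclusion.** By (9), $\eta|J|/2\ge r^{23/20}N/4\ge r^{5/4}N/4$. The pairs are disjoint, so if at most $r^{5/4}N/4$ samples move, then at most $\eta|J|/2$ of the inequalities (2) fail. Also by (9),
$$
\frac1{2\eta\sqrt{|J|}}\le\frac{\sqrt r}{\eta^2\kappa}=\frac{\eta^8}{\kappa}.
$$
Apply Lemma 2.6 with (8), and add the probability excluded in Step 2. The fraction of partitions in question is at most
$$
\frac{(1+C\eta)\Psi+\eta^8/\kappa}{1-2\eta}+\frac{3\eta^{15}}{\kappa},
$$
which is at most $(1+C'\eta)\Psi$ by (6). ∎

### C.3 Proof of Theorem 2.10

We first estimate the probability that one sample stays in place. The mean computed below appears in [5]. The additional point is that the fluctuations of the two distances largely cancel.

**Lemma C.1.** In the GMM with $\nu\ge1$, fix a partition with nonempty clusters of sizes $n_k$ and means $\mu_k$. Let $\pi_k$ be the vector of class proportions in cluster $k$. Let sample $i$ belong to class $a$ and cluster $k$, and let $e_a$ be the $a$th coordinate vector. For $l\ne k$, put $h=1/n_k+1/n_l$. If $0<\delta\le1$ and
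$$
\|e_a-\pi_k\|^2-\|e_a-\pi_l\|^2\le(1-\delta)\nu h,\qquad\|\pi_k-\pi_l\|^2\le\nu h, \tag{10}
$$
then $\Pr(\|x_i-\mu_l\|\le\|x_i-\mu_k\|)\le2e^{-c\delta^2dh}$.

*Proof.* The coordinates of $x_i-\mu_l$ and of $x_i-\mu_k$ are centered Gaussians, with respective variances
$$
\tau^2\|e_a-\pi_l\|^2+\sigma^2(1+1/n_l),\qquad\tau^2\|e_a-\pi_k\|^2+\sigma^2(1-1/n_k).
$$
Consequently
$$
\|x_i-\mu_l\|^2-\|x_i-\mu_k\|^2=\langle\mu_k-\mu_l,\;2x_i-\mu_k-\mu_l\rangle
$$
is a sum of $d$ i.i.d. products, each with mean at least $\delta\sigma^2h$. The first factor has variance $\tau^2\|\pi_k-\pi_l\|^2+\sigma^2h\le2\sigma^2h$. The second has variance at most $16\sigma^2$. Since $h\le2$, Fact 3 gives the claim. ∎

We now prove the theorem. Let $z_i=\pm1$ be the true classes, and put $M=\sum_iz_is_i$. Fix $0<\delta<1/3$, and consider the partitions with
$$
|M|\le2(1-2\delta)\nu,\qquad|n_+-n_-|\le n^{3/4}.
$$
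By Fact 2 and Chebyshev's inequality, they form a fraction at least $\operatorname{erf}((1-2\delta)\nu/\sqrt N)-3/\sqrt n$ of all partitions. Since $\nu\to\infty$, Fact 4 shows that this is eventually at least $(1-3\delta)\operatorname{erf}(\nu/\sqrt N)$.

For such a partition, the averages of $z$ over the clusters are $\zeta_\pm=\pm M/(2n_\pm)$. They satisfy $|\zeta_+-\zeta_-|=|M|h/2$ and, because $|M|\le n$, also $|\zeta_++\zeta_-|=O(n^{-1/4})$. We have $\|e_a-\pi_\pm\|^2=(z_i-\zeta_\pm)^2/2$. So for large $n$ the first expression in (10) is at most
$$
\tfrac12|\zeta_+-\zeta_-|\,|2z_i-\zeta_+-\zeta_-|\le(1-2\delta)\big(1+O(n^{-1/4})\big)\nu h\le(1-\delta)\nu h.
$$
The second equals $(\zeta_+-\zeta_-)^2/2\le|\zeta_+-\zeta_-|\le\nu h$.

Since $h\ge4/n$, Lemma C.1 shows that each such partition is a strict fixed point except with probability $2ne^{-c\delta^2d/n}=o(1)$. As $\delta$ is arbitrary, Fact 5 gives
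$$
F(X)\ge(1-o_P(1))\operatorname{erf}(\nu/\sqrt N). \tag{11}
$$

The numerator of $r(A,B)$ is distributed as $(2\tau^2+2\sigma^2/N)\chi_d^2$. Its denominator is an average of variables distributed as $(2\tau^2+2\sigma^2)\chi_d^2$. Both have relative standard deviation at most $\sqrt{2/d}$, so $r(A,B)=(1+o_P(1))(1/\nu+1/N)$. This tends to zero, and Theorem 2.7 with Fact 4 gives
$$
F(X)\le(1+o_P(1))\operatorname{erf}\Big(\frac1{r(A,B)\sqrt N}\Big)\le(1+o_P(1))\operatorname{erf}\Big(\frac\nu{\sqrt N}\Big).
$$
Together with (11), this proves both equalities. ∎

### C.4 Proof of Theorem 2.11

**Part (a).** Put $N=n/K$. Over all ordered pairs of classes, including equal ones, the squared distances between class means sum to $2KRT/N$. The corresponding quantities $D$ sum to $2KT/N$. Hence two distinct classes $A,B$ have $r(A,B)\ge R$. Write $\Delta=\bar x_A-\bar x_B$, and set
$$
\lambda=R\sqrt{\frac{N\log K}{K}},\qquad\omega=\min\Big\{\frac{\sqrt\lambda}2,\ \log n\Big\},\qquad r'=\omega\sqrt{\frac K{N\log K}}.
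$$
Then $\lambda,\omega\to\infty$ and $r'\le R/(4\omega)$. Since $N/K\ge n^{1/3}$, we also have $r'=O(n^{-1/6}\log n)$ and $RN/K\to\infty$.

Draw a uniform partition. For $j\le\lfloor K/2\rfloor$, let $U_j$ be the union of clusters $2j-1$ and $2j$, and put $A_j=A\cap U_j$ and $B_j=B\cap U_j$. Call $j$ *good* if $|A_j|,|B_j|\ge N/K$ and $r(A_j,B_j)\ge r'$.

The sizes $|A_j|,|B_j|$ are binomial with mean $2N/K$, so the size condition holds with probability $1-o(1)$. Given such sizes, $A_j$ and $B_j$ are independent uniform subsets of $A$ and $B$. Therefore
$$
\mathbb E\|\bar x_{A_j}-\bar x_{B_j}-\Delta\|^2\le\frac KN(V_A+V_B)\le\frac K{RN}\|\Delta\|^2,\qquad\mathbb E\,D(A_j,B_j)=D(A,B).
$$
By Markov's inequality, with probability $1-o(1)$ we have $\|\bar x_{A_j}-\bar x_{B_j}\|\ge\|\Delta\|/2$ and $D(A_j,B_j)\le\omega D(A,B)$, which makes $j$ good. A second use of Markov's inequality shows that, with probability $1-o(1)$, at least half of the indices are good. In that case at least $\max\{1,K/6\}$ are good.

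Condition on all the sets $U_j$. The labelings inside them are independent and uniform. At a fixed point, each labeling is a two-cluster fixed point of the data in $U_j$. For a good $j$, Theorem 2.7 bounds the probability of this by
$$
\operatorname{erf}\big(\sqrt{\log K}/\omega\big)+o(n^{-1/200}).
$$
Along a subsequence with $K$ bounded, this tends to zero. Along a subsequence with $K\to\infty$, Fact 4 gives $1-\operatorname{erf}(\sqrt{\log K}/\omega)\ge K^{-o(1)}$, so the bound is eventually at most $1-K^{-1/2}$. Then $F_K\le(1-K^{-1/2})^{K/6}+o(1)\to0$.

**Part (b).** Choose $\omega\to\infty$ with $\omega\le\log n$ and $\omega=o(\nu K/\sqrt{n\log K})$. Put $\theta=\omega K\sqrt{(\log K)/n}$, which tends to zero. By the Chernoff bound, in all but a fraction $2K^{2-\omega^2/3}=o(1)$ of partitions, every class meets every cluster in $(1\pm\theta)n/K^2$ samples.

For these partitions, $h=(2+o(1))K/n$, and all class proportions are $(1+O(\theta))/K$. Both left-hand sides in (10) are therefore $O(\theta/K)=o(\nu h)$. Lemma C.1 with $\delta=1/2$ shows that each such partition is a strict fixed point except with probability $2nKe^{-cdK/n}=o(1)$. Fact 5 gives $F_K\to1$ in probability.

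Finally, the between-class sum of squares has mean at least $dn\tau^2/2$, and $T$ has mean at most $dn(\tau^2+\sigma^2)$. Each is a sum of $d$ i.i.d. nonnegative Gaussian quadratic forms, so each has relative standard deviation at most $\sqrt{2/d}$. Since $\nu\to\infty$, the claim about the explained fraction follows. ∎

### C.5 Proof of Theorem 2.12

**Upper bound.** Center and rescale the data so that $\bar x=0$ and $T=1$. Every partition has loss at most $1$, so it suffices to show that $R=1-\mathrm{OPT}$ is at most $1/2+o(1)$. Let $(A,B)$ be an optimal partition, with $N=|A|\le|B|$. Passing to a subsequence, we may assume that $N\to\infty$ or that $N$ is constant.

Suppose $N\to\infty$. We have $R\le N\|\bar x_A-\bar x_B\|^2$ and $N(V_A+V_B)\le\mathrm{OPT}$, so $r(A,B)\ge R$. Theorem 2.7 gives $F\le C/(R\sqrt N)$, and hence $R\to0$.

Suppose $N$ is constant. Put $y=\sum_{i\in A}x_i$, so that $\|y\|^2\le N$ and $R=\|y\|^2n/(N(n-N))$. Draw a uniform partition conditioned on $s_i=1$ for all $i\in A$. The conditioning event has probability $2^{-N}$, so the partition is still a fixed point with probability $1-o(1)$.

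Write $v=y+w$, where $w=\sum_{i\in B}s_ix_i$. Then
$$
\mathbb E\|w\|^2=\sum_{i\in B}\|x_i\|^2\le1-\|y\|^2/N.
$$
The samples of $B$ with $s_i=1$ sum to $(w-y)/2$. At a fixed point, summing (3) over these samples gives
$$
\frac{\|w\|^2-\|y\|^2}2\ge\frac{n_+-N}{4}\Big(\frac1{n_+}-\frac1{n_-}\Big)\|v\|^2.
$$
The right-hand side is $o_P(1)$, because $n_+/n_-\to1$ in probability and $\mathbb E\|v\|^2\le N+1$. Since $\|y\|$ is bounded, it follows that $\|y\|^2\le\mathbb E\|w\|^2+o(1)$. Thus $\|y\|^2\le N/(N+1)+o(1)$, and $R\le1/(N+1)+o(1)\le1/2+o(1)$.

**Example.** In $\mathbb R^n$, take $x_1=\sqrt a\,e_1$ and $x_i=e_i$ for $i\ge2$, where $a=(1-n^{-1/8})n$. Almost every partition has $|n_+-n_-|\le n^{3/4}$. Consider such a partition, with $s_1=1$ by symmetry. Then
$$
\|\mu_+\|^2=\frac1{n_+}+\frac{a-1}{n_+^2},\qquad\|\mu_-\|^2=\frac1{n_-}.
$$
For a sample in the negative cluster, the squared distance to $\mu_+$ exceeds that to $\mu_-$ by $\|\mu_+\|^2+1/n_->0$. For a sample in the positive cluster, the squared distance to $\mu_-$ exceeds that to $\mu_+$ by at least
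$$
\frac1{n_+}+\frac1{n_-}-\frac a{n_+^2}\ge\frac4n\Big(n^{-1/8}-O(n^{-1/4})\Big),
$$
which is positive for large $n$. The partition is therefore a strict fixed point. Its loss is $a+n-O(1)=(2-o(1))n$, whereas isolating $x_1$ has loss $n-2$. ∎

### C.6 Proof of Proposition 2.13

Choose $\theta$ with $\theta\sqrt n\to\infty$ and $\theta\alpha n\to0$. In almost every partition, each class meets each cluster in $(1\pm\theta)n/4$ samples. Fix such a partition, a sample $i$ and a coordinate, and condition on that coordinate of $x_i$ being observed. Let $\xi\sim N(0,2\tau^2)$ be the difference between the true centers in this coordinate.

Let $U$ be the number of other members of the sample's own cluster observed in this coordinate, and let $W$ be the number of those from the opposite class. Given $U$, the variable $W$ is hypergeometric, with mean $(1/2+O(\theta))U$ and variance at most $U/4$. The coordinate contributes $\xi^2W^2/(U+1)^2$ to the squared distance from the sample to its own mean. By Jensen's inequality and $\mathbb EU\le\alpha n$, the expected contribution is at most
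$$
\frac{\tau^2}2\Big(\mathbb E\frac U{U+1}+O(\theta)\Big)\le\frac{\tau^2}2\Big(1-\frac1{\alpha n+1}+O(\theta)\Big).
$$

The other cluster has an observation in this coordinate with probability at least $1-e^{-\alpha n/3}$. On that event, the fraction of its observations from the opposite class has mean $1/2+O(\theta)$. By Jensen's inequality, the expected contribution to the squared distance to the other mean is at least
$$
\frac{\tau^2}2\big(1-e^{-\alpha n/3}-O(\theta)\big).
$$

For large $n$, the second expectation exceeds the first by at least $\tau^2/(4\alpha n)$. Removing the conditioning multiplies this gap by $\alpha$. The difference of the two squared distances is thus a sum of $d$ i.i.d. terms with mean at least $\tau^2/(4n)$. Each term is bounded by a constant times the sum of the squares of the two true center coordinates, so its subexponential norm is $O(\tau^2)$.

By Fact 3, the partition is a strict fixed point except with probability $2ne^{-cd/n^2}=o(1)$. Fact 5 gives the first assertion.

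Finally, $n^2(1-\alpha^2)^d\to0$, so with probability tending to one every two samples share an observed coordinate. The true centers almost surely differ in every coordinate. Any cluster containing both classes then has positive loss, while the true partition has loss zero. ∎
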